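\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[left=1.25in,right=1.25in,top=0.9in,bottom=0.9in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qprob}{\mathbb{Q}}
\newcommand{\Mprob}{\mathbb{M}}
\newcommand{\cost}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\ty}{\widetilde y}
\newcommand{\tG}{\widetilde G}

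\title{Discrete Rebalancing of Path-Space Robust\\ Bayesian Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Au solved a continuous-time tracking problem in which an investor learns the drift of one asset and faces an adversary with a relative-entropy penalty. We ask whether the resulting guarantee survives when the investor, starting away from the target, rebalances at $n$ equally spaced dates. If the prior has bounded support, the worst-case cost of the sampled robust feedback converges to the continuous-time value. If the support is unbounded, as under Gaussian learning, the cost is infinite for every $n\ge4$ and at every ambiguity level. Under a nondegenerate Gaussian prior, with ambiguity level $\eps$ and mesh $h$, a position cap $\gamma/\sqrt{2\eps h}$ restores convergence exactly when $0<\gamma<1$. Sampling the replicating hedge leads to a different failure. For sub-Gaussian priors, and for smooth payoffs with bounded curvature and a slope that vanishes at infinity, we identify two critical ambiguity levels. The cost converges below the first, grows like $n^2$ between them, and is infinite on all fine grids above the second. An optimization over closed price loops gives the growth constant. All three regimes occur under Gaussian learning.
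\end{abstract}

\section{Introduction}

An investor who distrusts a price model can ask for a strategy whose expected loss is controlled under every alternative model, up to an entropy penalty. Au~\cite{au} finds the best such strategy for a Bayesian investor who tracks a wealth target in continuous time. Its terminal error is a Lambert-$W$ function of the pricing density. Part of the case for this strategy is that the non-robust benchmark is fragile. At a known nonzero drift the benchmark has infinite worst-case cost, whereas Gaussian learning makes that cost finite. The robust strategy has finite cost in both cases.

We ask whether the robust strategy is still robust when it is executed on a time grid. There is a specific reason for doubt. The worst-case cost of an error $G$ is $\eps^{-1}\log\E[e^{\eps G^2}]$, so Gaussian tails lie on the boundary between finite and infinite cost, and a position held for one period produces a Gaussian tail. The grid also gives the adversary a new instrument. A finite-entropy distortion cannot change quadratic variation, but it can make prices swing widely from one trading date to the next.

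The strategy can be put on a grid in two natural ways. The \emph{sampled feedback} applies the optimal rule to actual wealth and current beliefs. The \emph{sampled hedge} fixes the optimal payoff at the start and holds its delta from each date to the next. The two coincide in continuous time. On a grid they can both fail, for different reasons.

\subsection*{Main results}

For the sampled feedback we classify all priors (Theorem~\ref{thm:dichotomy}). Let the initial gap between wealth and target be nonzero. With bounded support, the worst-case cost converges to the continuous-time value. With unbounded support, it is infinite on every grid of at least four periods, even against an adversary much weaker than the one the rule was designed for. The roles of the priors in~\cite{au} are thus reversed. Gaussian learning, which protects the benchmark in continuous time, destroys the robust guarantee on a grid, and a known drift preserves it.

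A position limit repairs the feedback, and we find its sharp size (Theorem~\ref{thm:cap}). Consider a sub-Gaussian prior with unbounded support and bounded posterior variance, such as a nondegenerate Gaussian. On a grid of mesh $h$, the cap $\gamma/\sqrt{2\eps h}$ gives convergence if $0<\gamma<1$ and infinite cost if $\gamma\ge1$.

For the sampled hedge we prove a general theorem on Riemann sums of It\^o integrals (Theorem~\ref{thm:hedge}). It covers sub-Gaussian priors and $C^2$ payoffs with bounded second derivative and a slope that vanishes at infinity. There are critical levels $\eps_1\le\eps_2$ such that the cost converges below $\eps_1$, is asymptotic to a positive multiple of $n^2$ between the two, and is eventually infinite above $\eps_2$. In the middle regime the cost is finite on every fine grid, yet it diverges as rebalancing becomes more frequent. The level $\eps_2$ is explicit, while $\eps_1$ and the growth constant have variational formulas. We do not settle the behavior at the critical levels themselves.

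Under Gaussian learning all three regimes occur, for the robust payoff and for the benchmark. At a known nonzero drift, the robust hedge has a single threshold in the squared Sharpe ratio times the horizon, and this threshold is a universal constant.

\subsection*{Related work}

The model and its continuous-time solution are due to Au~\cite{au}. That paper builds on the entropy penalty of Hansen and Sargent~\cite{hs} and the Bayesian Markowitz policy of De~Franco, Nicolle, and Pham~\cite{dnp}, and it does not treat discrete trading. Kreps and Schachermayer~\cite{ks} show, for a different approximation by random walks, that optimal expected utility can fail to converge to its continuous-time counterpart.

Mean-square and weak limits of discrete hedging errors are studied in~\cite{bkl,gt}, and Geiss~\cite{geiss} obtains tail estimates through weighted BMO spaces. Cohen and Dolinsky~\cite{cd} and Dolinsky and Zhang~\cite{dz} optimize exponential utility with risk aversion of order $n$. The closest result to Theorem~\ref{thm:hedge} is that of Dolinsky~\cite{dol}. For the error $S_n$ of the sampled delta hedge of a smooth payoff $f(W_1)$, he computes $\lim n^{-1}\log\E[e^{nS_n}]$ when $\sup f''<1$. That limit depends on local curvature, because the relevant price steps are small. We impose no smallness on the curvature. The steps that drive our divergence do not shrink with the mesh, the logarithmic scale is $n^2$, and the limit depends on the global shape of the delta. Our loop functional is a ground-state energy of the kind used in discrete Aubry--Mather theory~\cite{cg,gath}, where the device of bounding it by a telescoping term is standard.

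Hutzenthaler, Jentzen, and Wang~\cite{hjw} show that Euler schemes can lose the exponential moments of a diffusion, and they restore these moments by stopping the scheme and taming its increments. Theorems~\ref{thm:dichotomy} and~\ref{thm:cap} concern a loss of this type, and we also use a Lyapunov function. An investor cannot tame an increment, however, since the position is chosen before the return is seen. We determine exactly which priors cause the loss and how large a cap on the position can be.

\paragraph{Organization.}
Section~\ref{sec:setup} defines the two implementations. Section~\ref{sec:feedback} treats the feedback, Section~\ref{sec:hedge} treats general hedges, and Section~\ref{sec:examples} specializes to the payoffs of~\cite{au}. The longer proofs are collected in the appendices.

\section{Learning and Trading on a Grid}\label{sec:setup}

\subsection{The continuous-time solution}

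The investor observes the volatility-scaled excess return $Y_t=\rho t+W_t$ on $[0,T]$. The drift $\rho$ has prior $\nu$ and is independent of the Brownian motion $W$. We absorb volatility into the position $u$, so an initial gap $g$ becomes the terminal error $G=g+\int_0^Tu_t\,dY_t$.

\begin{assumption}
Throughout, $T>0$, $\eps>0$, $g\ne0$, and $\nu$ is a probability measure on $\R$ other than the point mass at zero.
\end{assumption}

If $g=0$ or the drift is known to be zero, the optimal strategy does not trade. Write $\Prob$ for the reference measure and $\Mprob$ for the pricing measure, under which $Y$ is a Brownian motion. On observation paths, $d\Prob/d\Mprob=L(Y_T)$, where
\[
 L(y)=\int e^{\rho y-\rho^2T/2}\,\nu(d\rho).
\]
Put $Z=1/L$, $\Lambda=\log L$, and $M=\Lambda'$. Then $M(y)$ and $M'(y)$ are the posterior mean and variance given $Y_T=y$.

\begin{definition}
The prior is \emph{sub-Gaussian} if $\int e^{a\rho^2}\nu(d\rho)<\infty$ for some $a>0$. It is \emph{regular} if, in addition, $M'$ is bounded.
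\end{definition}

Gaussian priors and priors with bounded support are regular.

The Gibbs variational formula~\cite{de}, extended to unbounded $G$ by truncation, gives the worst-case cost
\[
 \cost_\eps(G):=\sup_{\KL(\Qprob\Vert\Prob)<\infty}
 \Bigl\{\E_\Qprob[G^2]-\frac1\eps\KL(\Qprob\Vert\Prob)\Bigr\}
 =\frac1\eps\log\E_\Prob[e^{\eps G^2}]\in[0,\infty].
\]
Let $I_\eps$ be the inverse of $x\mapsto xe^{\eps x^2}$. By~\cite[Sections 3 and 5]{au}, the minimum $V^\eps$ of this cost under the budget $\E_\Mprob[G]=g$ is finite and is attained by $G^\star=I_\eps(cZ(Y_T))$, where the budget determines $c$. Optimality comes from the tangent inequality
\begin{equation}\label{eq:tangent}
 e^{\eps G^2}\ge e^{\eps(G^\star)^2}+2\eps cZ(Y_T)(G-G^\star).
\end{equation}
The non-robust benchmark $G_0$ is the multiple of $Z(Y_T)$ with the same budget.

At a state $(t,y)$ we write $\ty=y+\sqrt{T-t}\,N$, with $N$ standard normal. An expectation without a subscript is over $N$. Define
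\[
 F(t,y,c)=\E[I_\eps(cZ(\ty))].
\]
This is an odd increasing bijection in $c$. Given a current gap $x$, solve $F(t,y,c)=x$ and put $\tG=I_\eps(cZ(\ty))$. The robust feedback is
\begin{equation}\label{eq:feedback}
 u^\star(t,y,x)=\partial_yF(t,y,c)
 =-\E\biggl[\frac{M(\ty)\,\tG}{1+2\eps\tG^2}\biggr].
\end{equation}
Since $\sqrt\eps\,I_\eps(a)=I_1(\sqrt\eps\,a)$, multiplying gaps and positions by $\sqrt\eps$ reduces the robust problem to $\eps=1$. In that normalization we use the function $q(s)=I_1(e^s)$, which satisfies
\begin{equation}\label{eq:q}
 q^2+\log q=s,\qquad q'=\frac{q}{1+2q^2}\le\frac1{\sqrt8},\qquad 0<(q^2)'<1.
\end{equation}

\subsection{Two ways to sample a strategy}

Let $h=T/n$, $t_k=kh$, $y_k=Y_{t_k}$, and $d_k=y_{k+1}-y_k$. Under $\Prob$, the vector $(y_1,\dots,y_n)$ has the strictly positive density
\begin{equation}\label{eq:density}
 (2\pi h)^{-n/2}\exp\Bigl(\Lambda(y_n)-\frac{S}{2h}\Bigr),
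 \qquad S=\sum_{k=0}^{n-1}d_k^2.
\end{equation}
For $\ell\in(0,\infty]$, let $[x]_\ell$ be the projection of $x$ onto $[-\ell,\ell]$.

\begin{definition}[Sampled strategies]
The \emph{sampled feedback with cap $\ell$} has terminal error $G_{n,\ell}=g_n$, where
\[
 g_0=g,\qquad u_k=[u^\star(t_k,y_k,g_k)]_\ell,\qquad g_{k+1}=g_k+u_kd_k.
\]
The \emph{sampled hedge} of a payoff $f(Y_T)$ has terminal error
\[
 G_n^f=\E_\Mprob[f(Y_T)]+\sum_{k=0}^{n-1}v_{t_k}(y_k)\,d_k,
 \qquad v_t(y)=\E[f'(\ty)].
\]
\end{definition}

Sampling loses no information about the drift, because $Y_{t_k}$ is a sufficient statistic at time $t_k$. We write $\br y=1+|y|$, and $C$ denotes a positive constant that may change from line to line.

\section{The Sampled Feedback and the Support of the Prior}\label{sec:feedback}

The table summarizes the worst-case costs for $n\ge4$, with arrows for limits as $n\to\infty$. The first two rows are from~\cite{au}, and the Gaussian prior has positive variance.
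\begin{center}
\begin{tabular}{@{}lcc@{}}
\toprule
Strategy & Known nonzero drift & Gaussian prior\\
\midrule
Benchmark, continuous & $+\infty$ & finite\\
Robust, continuous & $V^\eps$ & $V^\eps$\\
Benchmark, sampled feedback & $+\infty$ & $+\infty$\\
Robust, sampled feedback & $\to V^\eps$ & $+\infty$\\
Robust, cap $\gamma/\sqrt{2\eps h}$ with $0<\gamma<1$ & $\to V^\eps$ & $\to V^\eps$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[Support dichotomy]\label{thm:dichotomy}
\leavevmode
\begin{enumerate}
\item[(i)] If $\nu$ has unbounded support, then $\cost_{\eps'}(G_{n,\infty})=\infty$ for every $n\ge4$ and every $\eps'>0$.
\item[(ii)] If $\nu$ has bounded support, then $\cost_\eps(G_{n,\infty})\to V^\eps$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharp position cap]\label{thm:cap}
\leavevmode
\begin{enumerate}
\item[(i)] If $\nu$ has unbounded support, $n\ge4$, and $2\eps h\ell^2\ge1$, then $\cost_\eps(G_{n,\ell})=\infty$.
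\item[(ii)] If $\nu$ is regular, $\ell_n\to\infty$, and $\limsup_n2\eps h\ell_n^2<1$, then $\cost_\eps(G_{n,\ell_n})\to V^\eps$.
\end{enumerate}
\end{theorem}

By \eqref{eq:tangent}, no bounded grid strategy costs less than $V^\eps$. For regular priors, the optimal cost over such strategies therefore converges to $V^\eps$, even when the sampled optimal rule has infinite cost. The infinite cost comes from rare paths: for every prior, $G_{n,\infty}\to G^\star$ in probability (Appendix~\ref{app:cap}, Step~1).

\subsection{Why the feedback fails}

At fixed beliefs the robust position is bounded in the gap. With an unbounded prior, the height of its peak is unbounded over beliefs. The next two lemmas locate a large position and show that discretization errors can steer wealth to it.

\begin{lemma}[A large position at a moderate gap]\label{lem:peak}
Let $\eps=1$ and $t<T$, and suppose the support of $\nu$ is unbounded above. Put $\hat g_t(y)=F(t,y,L(y))$. Then $0<\hat g_t(y)\le C\br y^{1/2}$, and $u^\star(t,y,\hat g_t(y))\to-\infty$ as $y\to\infty$.
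\end{lemma}

\begin{proof}
The bound on $\hat g_t$ follows from Lemma~\ref{lem:est}(b). Put $\tau=T-t$. Gaussian integration by parts gives
\[
 \sqrt\tau\,u^\star(t,y,\hat g_t(y))
 =\E\bigl[N\,q\bigl(\Lambda(y)-\Lambda(y+\sqrt\tau N)\bigr)\bigr].
\]
The function $M=\Lambda'$ increases to $+\infty$. For large $y$, the event $\{N>0\}$ therefore contributes at most $q(0)$. The integrand is negative on $\{N<0\}$. On $\{-2\le N\le-1\}$ it is at most $-q(\sqrt\tau M(y-2\sqrt\tau))$, which tends to $-\infty$.
\end{proof}

\begin{lemma}[Reachability]\label{lem:reach}
Let $\eps=1$, $n\ge4$, and $\ell\in(0,\infty]$, and suppose the support of $\nu$ is unbounded above. For every sufficiently large $y$ there is a path with $y_{n-1}=y$ and $|g_{n-1}|=\hat g_{t_{n-1}}(y)$.
\end{lemma}

The proof finds one path to $y$ that closes the gap and another that leaves a gap of order $y$. The required gap is at most of order $\sqrt y$, so an intermediate path attains it.

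\begin{proof}[Proof of Theorems~\ref{thm:dichotomy}(i) and~\ref{thm:cap}(i)]
After scaling and reflection, the two lemmas apply. Since $u^\star$ is odd in the gap, $u^\star(t_{n-1},y_{n-1},g_{n-1})$ is an unbounded continuous function of $(y_1,\dots,y_{n-1})$. By \eqref{eq:density}, its absolute value exceeds any given level with positive probability. Hence $\Prob(2\eps'hu_{n-1}^2\ge1)>0$ whenever $2\eps'h\ell^2\ge1$, which covers every $\eps'>0$ when $\ell=\infty$.

Given $\rho$ and the path up to $t_{n-1}$, the terminal error is Gaussian with variance $hu_{n-1}^2$. A Gaussian variable $X$ with variance at least $1/(2\eps')$ has no finite moment $e^{\eps'X^2}$, whatever its mean. Thus $\cost_{\eps'}(G_{n,\ell})=\infty$.
\end{proof}

The benchmark fails in the same way, and no prior protects it.

\begin{proposition}[Sampled benchmark feedback]\label{prop:benchmark}
Replace $u^\star$ by the benchmark feedback $u^0(t,y,x)=x\,\partial_y\log\E[Z(\ty)]$, without a cap. For every $n\ge3$, the terminal error has infinite worst-case cost at every ambiguity level.
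\end{proposition}

\subsection{Why a cap is enough}

The condition $2\eps h\ell^2<1$ comes from a single period. It is not clear that it suffices over $n$ periods, since the cap alone allows the error a variance of order $n$. The additional control comes from the Lambert form. For a regular prior, far from the target,
\[
 u^\star(t,y,x)\approx-\frac{M(y)}{2\eps x},
\]
so trading nearly conserves $\eps x^2+\Lambda(y)$. The exponential of this quantity at maturity is exactly what must be integrated under $\Mprob$. Along any path, only the last trade made before leaving a neighborhood of the target needs the cap. Appendix~\ref{app:cap} turns this into a proof.

\section{The Sampled Hedge and Two Critical Levels}\label{sec:hedge}

Let $C_0$ be the space of continuous functions on $\R$ that vanish at infinity, with the supremum norm, and put $\osc\phi=\sup\phi-\inf\phi$.

\begin{definition}
A payoff $f\in C^2(\R)$ is \emph{flat at infinity} if it is nonconstant, $f'\in C_0$, and $f''$ is bounded.
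\end{definition}

The robust payoff is flat at infinity for every prior (Lemma~\ref{lem:flat}). Its hedge is therefore bounded, and the mechanism of Section~\ref{sec:feedback} does not apply on fine grids. The adversary can instead accumulate errors by repeating a round trip in the price.

\subsection{Price loops}

For $\phi\in C_0$ define
\begin{equation}\label{eq:H}
 H(\phi)=\sup_{j\ge1}\ \sup_{x_0,\dots,x_j\in\R,\ x_j=x_0}\
 \frac1j\sum_{i=0}^{j-1}\Bigl[\phi(x_i)(x_{i+1}-x_i)-\frac12(x_{i+1}-x_i)^2\Bigr].
\end{equation}
The first term is the gain of the position $\phi$ around a loop. The second is the price of the loop in the exponent of \eqref{eq:density}, multiplied by $h$. For a payoff that is flat at infinity, $t\mapsto v_t$ is continuous from $[0,T]$ to $C_0$, and we set
\begin{gather*}
 \Phi(\lambda)=\int_0^TH(\lambda v_t)\,dt,\qquad
 \Theta(\eps)=\sup_{\lambda\in\R}\Bigl\{\Phi(\lambda)-\frac{\lambda^2}{4\eps}\Bigr\},\\
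 \eps_1=\inf_{\lambda\ne0}\frac{\lambda^2}{4\Phi(\lambda)},\qquad
 \eps_2=\frac{2}{\int_0^T\|v_t\|^2\,dt}.
\end{gather*}
A ratio with zero denominator is $+\infty$.

\subsection{The three regimes}

\begin{theorem}[Worst-case cost of a sampled hedge]\label{thm:hedge}
Let $\nu$ be sub-Gaussian and let $f$ be flat at infinity. Then $\cost_\eps(f(Y_T))<\infty$ for every $\eps>0$, and
\begin{equation}\label{eq:levels}
 \frac{\eps_2}{4}\le\frac{2}{\int_0^T(\osc v_t)^2\,dt}\le\eps_1\le\eps_2.
\end{equation}
In particular, $\eps_1=\eps_2$ when $f$ is monotone. Moreover:
\begin{enumerate}
\item[(i)] If $\eps<\eps_1$, then $\cost_\eps(G_n^f)\to\cost_\eps(f(Y_T))$.
\item[(ii)] If $\eps_1<\eps<\eps_2$, then $0<\Theta(\eps)<\infty$ and
\[
 \cost_\eps(G_n^f)\sim\frac{\Theta(\eps)}{\eps T^2}\,n^2.
\]
\item[(iii)] If $\eps>\eps_2$, then $\cost_\eps(G_n^f)=\infty$ for all sufficiently large $n$.
\end{enumerate}
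\end{theorem}

The scale $n^2$ has a simple origin. Repeating a fixed loop creates an error of order $n$, so the loss is of order $n^2$. The entropy cost $S/(2h)$ is of the same order. Refining the grid does not change which term wins, and $\eps_1$ is the level at which the loss starts to win. Above $\eps_2$, arbitrarily large swings pay off for the adversary.

For a given payoff, the levels and the growth constant do not depend on the prior. The proof also covers $\nu=\delta_0$, where the theorem describes the square-exponential moments of Riemann sums under Wiener measure.

\section{Thresholds for the Benchmark and Robust Payoffs}\label{sec:examples}

Under Gaussian learning the benchmark payoff is bounded. This does not protect its sampled hedge.

\begin{corollary}[Gaussian benchmark]\label{cor:gauss}
Let $\nu=\mathcal N(m,P)$ with $P>0$, and put $z=PT$ and $r=(1+2z)/(1+z)$. The payoff $G_0$ is flat at infinity, and
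\[
 \eps_2\,g^2=\frac{2(1+z)}{z}\exp\Bigl(1-\frac{m^2}{P(1+2z)}\Bigr),\qquad
 \frac14\le\frac{\eps_1}{\eps_2}\le\frac{(r+1)(1+\sqrt r)^2}{32r}<0.274.
\]
\end{corollary}

For the values $T=1$, $m=0.5$, and $P=1$ used in~\cite{au}, this gives $\eps_2g^2=4e^{11/12}$. The cost converges when $\eps g^2\le2.5$, grows like $n^2$ when $2.58\le\eps g^2\le10$, and is eventually infinite when $\eps g^2\ge10.01$.

The robust payoff changes with $\eps$. In the next result we evaluate its hedge at the level for which it was designed.

\begin{corollary}[Robust hedge]\label{cor:robust}
Let $f=I_\eps(cZ)$ be the robust payoff for the gap $g$.
\begin{enumerate}
\item[(a)] Put $\psi(s)=\sup_x\E[q'(x+\sqrt sN)]$. The equation $\int_0^{s_*}\psi(s)^2ds=2$ defines a constant $s_*\in(16,\infty)$. If $\nu=\delta_m$, then for all $\eps>0$ and $g\ne0$, regime~(i) of Theorem~\ref{thm:hedge} holds when $m^2T<s_*$, and regime~(iii) holds when $m^2T>s_*$.
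\item[(b)] If $\nu$ is sub-Gaussian with unbounded support, regime~(iii) holds for all sufficiently large $\eps g^2$.
\item[(c)] If $\nu$ is Gaussian with positive variance, then in addition regime~(i) holds for all sufficiently small $\eps g^2$, and regime~(ii) holds on a nonempty open interval of values of $\eps g^2$.
\end{enumerate}
\end{corollary}

Part~(b) contrasts with the retreat from the target found in~\cite{au}. Under Gaussian learning the initial position tends to zero as the gap grows. The payoff nevertheless becomes steep at distant prices, and the adversary can run its loops there.

\section{Conclusion}

A continuous-time entropic guarantee need not pass to a grid, however fine. For the robust feedback it does so exactly when the prior has bounded support. For regular priors with unbounded support, a cap at any fixed fraction less than one of $(2\eps h)^{-1/2}$ recovers it, and a cap at that level does not. For sub-Gaussian priors and payoffs that are flat at infinity, closed price loops determine the three regimes of the sampled hedge.

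The behavior of the hedge at $\eps_1$ and $\eps_2$ remains open, as does the sufficiency of the cap for priors that are not regular.

\appendix

\section{The likelihood and the robust payoff}

\begin{lemma}[Likelihood bounds]\label{lem:lik}
\leavevmode
\begin{enumerate}
\item[(a)] $Z(y)\le Ce^{C|y|}$, and $|L^{(j)}(y)|\le C_j\br y^jL(y)$ for $j\ge1$.
\item[(b)] If $\nu((0,\infty))>0$, then $Z(y)\le Ce^{-by}$ for some $b>0$ and all $y\in\R$.
\item[(c)] $M$ is nondecreasing, and its limits at $\pm\infty$ are the endpoints of the support of $\nu$.
\item[(d)] If $\nu$ is sub-Gaussian, then $\Lambda(y)\le C+\beta y^2/2$ for some $\beta\in(0,1/T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restricting the integral to a bounded interval of positive mass gives the bound on $Z$. In the integral for $L^{(j)}$, the region $|\rho|\le4\br y/T$ contributes at most $(4\br y/T)^jL(y)$. Elsewhere the integrand is bounded by $|\rho|^je^{-\rho^2T/4}\le Ce^{-2\br y^2/T}\le CL(y)$. This proves (a).

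Part~(b) is Jensen's inequality for the normalized restriction of $e^{-\rho^2T/2}\nu(d\rho)$ to $(0,\infty)$. For (c), $M'$ is a variance. As $y\to\infty$, the posterior mass and absolute first moment of $(-\infty,a]$ tend to zero for each $a$ below the upper endpoint. This gives the limit at $+\infty$, and the other limit is symmetric. Part~(d) follows from $\rho y-\rho^2T/2\le a\rho^2+y^2/(2T+4a)$.
\end{proof}

\begin{lemma}[Feedback estimates]\label{lem:est}
Let $\eps=1$. The following hold uniformly in $t\in[0,T]$ and in the state.
\begin{enumerate}
\item[(a)] $u^\star$ is jointly continuous, odd in $x$, and locally Lipschitz in $(y,x)$. Also $|u^\star|\le\E|M(\ty)|\le C\br y$.
\item[(b)] If $x=F(t,y,c)>0$, then
\[
 |x-q(\log c-\Lambda(y))|\le C\br y^{1/2},\qquad
 |\tG-x|\le C\br y^{1/2}(1+|N|).
\]
\item[(c)] If $0<\eta\le1$ and $|x|\ge1+\eta\br y$, then
\[
 \bigl|2xu^\star+\E[M(\ty)]\bigr|\le C_\eta\br y^{1/2},\qquad |u^\star|\le C_\eta.
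\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first two derivatives of $I_1$ are bounded, and $Z,Z',Z''$ grow at most exponentially. So the derivatives of $F$ in $(y,c)$ up to order two are continuous on $[0,T]\times\R^2$. Since $\partial_cF>0$, the implicit function theorem and \eqref{eq:feedback} give (a).

By \eqref{eq:q}, $|q(s)-q(s')|\le|s-s'|^{1/2}$. By Lemma~\ref{lem:lik}(a), $|\Lambda(\ty)-\Lambda(y)|\le C\br y(1+|N|)^2$. Hence
\[
 |\tG-q(\log c-\Lambda(y))|\le C\br y^{1/2}(1+|N|),
\]
and (b) follows because $\E[\tG]=x$.

For (c), take $x>0$. Then $2xu^\star+\E[M(\ty)]=-\E[M(\ty)\Psi]$, where
\[
 \Psi=\frac{2x\tG}{1+2\tG^2}-1=\frac{2\tG(x-\tG)-1}{1+2\tG^2}.
\]
Put $D=|\tG-x|$. If $\tG\ge x/2$, then $|\Psi|\le2D/x+2/x^2$. Otherwise $D>x/2$ and $|\Psi|\le x\le16D^4/x^3$. In both cases (b) gives $|\Psi|\le C_\eta\br y^{-1/2}(1+|N|)^4$. Together with $|M(\ty)|\le C\br y(1+|N|)$, this proves the first bound. The second follows on dividing by $2x\ge2\eta\br y$.
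\end{proof}

\begin{lemma}\label{lem:flat}
The payoff $f=I_\eps(cZ)$ is flat at infinity for every $c\ne0$.
\end{lemma}

\begin{proof}
Take $\eps=1$ and $c>0$. The payoff is nonconstant because $\nu\ne\delta_0$. With $q$ evaluated at $\log c-\Lambda$, we have $f'=-Mq'$ and $f''=-M'q'+M^2q''$. By \eqref{eq:q},
\[
 |q''|\le q'\le\min\{1,\ cZ,\ 1/(2f)\},
\]
so $|f''|\le q'L''/L$. By reflection it suffices to consider $y\to+\infty$. If $\nu((0,\infty))>0$, both derivatives tend to zero by Lemma~\ref{lem:lik}(a,b).

Otherwise $\rho\le0$. The derivative of the posterior second moment $L''/L$ is then the nonpositive posterior covariance of $\rho^2$ and $\rho$. Thus $f''$ and $M$ are bounded on $[0,\infty)$. If $\nu(\{0\})>0$, then $M\to0$. If $\nu(\{0\})=0$, then $L\to0$, so $f\to\infty$ and $q'\to0$. In both cases $f'\to0$.
\end{proof}

\section{The sampled feedback}

Throughout this appendix, $\eps=1$.

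\subsection{Reachability}

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
Fix $t<T$ and an affine function $a(y)$ that is not identically zero. We first show that $u^\star(t,y,a(y))\ne0$ for all large $y$. By oddness we may use the gap $x=|a(y)|$, which lies in $[1/C,Cy]$ for large $y$. Lemma~\ref{lem:est}(b) gives $\E[\tG+2\tG^3]\le Cy^3$, so Cauchy--Schwarz yields
\[
 \E\biggl[\frac{\tG}{1+2\tG^2}\biggr]\ge\frac{x^2}{\E[\tG+2\tG^3]}\ge\frac1{Cy^3}.
\]
The ratio inside the expectation lies in $(0,1)$. Therefore
\[
 -u^\star(t,y,x)\ge\frac1{Cy^3}-\E\bigl[(1-M(\ty))_+\bigr].
\]
For large $y$ we have $M\ge1$ on $[y/2,\infty)$. The last expectation is then at most $C\,\E[\br{\ty};\,\ty<y/2]$, which decays faster than any power of $y$. This proves the claim.

Given the earlier prices, $g_k$ is an affine function of $y_k$ that equals $g_{k-1}$ at $y_k=y_{k-1}$. Starting from $g_0\ne0$, the claim lets us choose $y_1,\dots,y_{n-2}$ in turn so that $g_k\ne0$ and $u_k\ne0$ for $1\le k\le n-2$. Complete this path with $y_{n-1}=y$. Then $|g_{n-1}|\ge y/C>\hat g_{t_{n-1}}(y)$ for large $y$.

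Now vary $y_{n-2}$ alone. Since $n\ge4$, we have $u_{n-3}\ne0$, so some value of $y_{n-2}$ gives $g_{n-2}=0$. For that value $u_{n-2}=0$ and $g_{n-1}=0$. The intermediate value theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:benchmark}]
After reflection, $\nu((0,\infty))>0$. By Lemma~\ref{lem:lik}(b), $\E[Z(\ty)]\le Ce^{-by}$. Hence, for each $t$, we have $\partial_y\log\E[Z(\ty)]\le-b/2$ along a sequence $y\to\infty$. Keep the price at zero through $t_{n-3}$, so that $g_{n-3}=g$. Choose $y_{n-2}$ in the sequence for $t_{n-2}$ with $g_{n-2}\ne0$, which excludes at most one point. Then $u_{n-2}\ne0$. Along the sequence for $t_{n-1}$, both $|g_{n-1}|$ and $|u_{n-1}|$ tend to infinity. The last position is thus an unbounded continuous function of the path, and the proof of Theorem~\ref{thm:dichotomy}(i) applies.
\end{proof}

\subsection{Convergence under a cap}\label{app:cap}

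\begin{proof}[Proof of Theorem~\ref{thm:cap}(ii)]
We work under $\Mprob$, and put $Y^*=\max_{t\le T}|Y_t|$ and $\xi_k=g_k^2+\Lambda(y_k)$. Since $\E_\Prob[e^{g_n^2}]=\E_\Mprob[e^{\xi_n}]$, it suffices to prove that $g_n\to G^\star$ in probability and that the variables $e^{\xi_n}$ are uniformly integrable for large $n$.

\emph{Step 1: convergence in probability.} This step is the usual localization of the Euler scheme. It holds for any prior and any caps $\ell_n\to\infty$, including $\ell_n=\infty$. The continuous process $X_t=F(t,Y_t,c)$ solves $dX_t=u^\star(t,Y_t,X_t)\,dY_t$ and ends at $G^\star$. By Lemma~\ref{lem:est}(a), the coefficient $u^R(t,y,x)=u^\star(t,[y]_R,[x]_R)$ is bounded, uniformly continuous, and Lipschitz in $(y,x)$. Let $X^R$ be the corresponding solution and $g^R_k$ its Euler scheme. Doob's inequality, the It\^o isometry, and Gronwall's lemma give $\E_\Mprob[\max_k|g^R_k-X^R_{t_k}|^2]\to0$.

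On $\{Y^*\le R,\ \sup_t|X_t|\le R-1\}$ we have $X^R=X$. If also $\max_k|g^R_k-X^R_{t_k}|\le1$ and $\ell_n\ge\sup|u^R|$, then $g^R_k=g_k$ for all $k$. Let $n\to\infty$ and then $R\to\infty$.

\emph{Step 2: a pathwise bound.} Take $\chi\in(0,1)$ with $2h\ell_n^2\le\chi$ for large $n$, and take $\beta$ from Lemma~\ref{lem:lik}(d). Choose $\theta>0$, then $\eta\in(0,1]$, and then $p>1$, so that
\[
 \chi'=(1+\theta)\chi,\qquad \beta'=(1+\theta)\beta+4(1+\theta^{-1})\eta^2
\]
satisfy $p\chi'<1$ and $p\beta'T<1$. Call an index $k<n$ \emph{far} if $|g_k|\ge1+\eta\br{y_k}$, and \emph{near} otherwise.

By Lemma~\ref{lem:est}(c), positions at far indices are bounded by a constant, so the cap does not bind there when $n$ is large. Put $e_k=2g_ku_k+M(y_k)$ at far indices and $e_k=0$ at near ones. Since $M'$ is bounded, $|\E[M(\ty)]-M(y)|\le C$, and the same lemma gives $e_k^2\le C\br{y_k}$. Taylor's formula for $\Lambda$ gives
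\[
 \xi_{k+1}-\xi_k\le e_kd_k+Cd_k^2\qquad\text{at far indices.}
\]
At a near index, $g_k^2\le8+2\eta^2y_k^2$. Apply $(a+b)^2\le(1+\theta)a^2+(1+\theta^{-1})b^2$ to $g_{k+1}=u_kd_k+g_k$ and to $y_{k+1}=y_k+d_k$. This gives
\[
 \xi_{k+1}\le C+Cd_k^2+\tfrac12\beta'y_k^2+(1+\theta)u_k^2d_k^2
 \qquad\text{at near indices.}
\]
The last term is always at most $\chi'd_k^2/(2h)$. By Lemma~\ref{lem:est}(a), it is at most $Cn^{1/4}d_k^2$ when $|y_k|\le n^{1/8}$. Summing from the last near index, or from zero if there is none, we obtain
\begin{equation}\label{eq:pathwise}
 \xi_n\le C+CS+Cn^{1/4}\max_kd_k^2
 +2\max_{j\le n}\Bigl|\sum_{k<j}e_kd_k\Bigr|+\zeta,
\end{equation}
where
\[
 \zeta=\max_{k<n}\Bigl\{\frac{\beta'y_k^2}{2}
 +\frac{\chi'd_k^2}{2h}\mathbf 1_{\{|y_k|>n^{1/8}\}}\Bigr\}.
\]

\emph{Step 3: moments.} Fix any $\lambda>0$. For large $n$, we have $\E_\Mprob[e^{\lambda S}]=(1-2\lambda h)^{-n/2}\to e^{\lambda T}$. Also $\E_\Mprob[\max_ke^{d_k^2/(4h)}]\le\sqrt2\,n$, so Jensen's inequality gives
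\[
 \E_\Mprob\bigl[e^{\lambda n^{1/4}\max_kd_k^2}\bigr]\le(\sqrt2\,n)^{4\lambda hn^{1/4}}\to1.
\]
Cauchy--Schwarz with the exponential martingale gives
\[
 \E_\Mprob\bigl[e^{\pm\lambda\sum_ke_kd_k}\bigr]^2
 \le\E_\Mprob\bigl[e^{2\lambda^2h\sum_ke_k^2}\bigr]
 \le\E_\Mprob\bigl[e^{C\lambda^2(1+Y^*)}\bigr]<\infty,
\]
and Doob's inequality extends this uniform bound to the maximum over $j$. So every exponential moment of the three middle terms of \eqref{eq:pathwise} stays bounded as $n\to\infty$.

Finally, $d_k$ is independent of $y_k$, so
\[
 \E_\Mprob[e^{p\zeta}]\le\E_\Mprob\bigl[e^{p\beta'(Y^*)^2/2}\bigr]
 +\frac{n}{\sqrt{1-p\chi'}}\,
 \E_\Mprob\bigl[e^{p\beta'(Y^*)^2/2};\ Y^*>n^{1/8}\bigr].
\]
This is bounded in $n$, because $\Mprob(Y^*>x)\le2e^{-x^2/(2T)}$ and $p\beta'T<1$. By H\"older's inequality, $e^{\xi_n}$ is bounded in $L^{p'}(\Mprob)$ for any $p'\in(1,p)$ and all large $n$.
\end{proof}

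\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(ii)]
A prior with bounded support is regular, and $u^\star$ is then bounded by Lemma~\ref{lem:est}(a). The cap $\ell_n=n^{1/4}$ is inactive for large $n$, and Theorem~\ref{thm:cap}(ii) applies.
\end{proof}

\section{The sampled hedge}

In this appendix $f$ is flat at infinity, and $G=G_n^f$ is viewed as a function of the path $y_0=0,y_1,\dots,y_n$.

\subsection{Loops and paths}

\begin{lemma}[Loop functional]\label{lem:loops}
For $\phi,\phi_1\in C_0$,
\begin{gather*}
 0\le H(\phi)\le\tfrac18(\osc\phi)^2,\qquad
 H(\phi)-H(\phi_1)\le2\|\phi\|\,\|\phi-\phi_1\|,\\
 \lim_{|\lambda|\to\infty}\lambda^{-2}H(\lambda\phi)=\tfrac18\|\phi\|^2.
\end{gather*}
\end{lemma}

\begin{proof}
A constant loop has value zero. The steps of a loop sum to zero, so we may subtract from $\phi$ the midpoint of its range. A step $d$ then contributes at most $|d|\osc\phi/2-d^2/2\le(\osc\phi)^2/8$.

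A loop with nonnegative value for $\phi$ has mean absolute step at most $2\|\phi\|$, by Cauchy--Schwarz. Evaluating such loops at $\phi_1$ gives the second bound.

For the limit, put $K=\|\phi\|$, and choose $a$ with $|\phi(a)|=K$. The two-point loop through $a$ and $a+\lambda\phi(a)/2$ gives
\begin{equation}\label{eq:twopoint}
 H(\lambda\phi)\ge\frac{\lambda^2K^2}{8}
 -\frac{\lambda^2}{4}\,\phi(a)\,\phi\bigl(a+\lambda\phi(a)/2\bigr),
\end{equation}
and the last term is $o(\lambda^2)$. Conversely, given $\eta>0$, choose $R$ with $|\phi|\le\eta$ outside $[-R,R]$. Considering $|x|\le R$ and $|x|>R$ separately, we find
\[
 |\phi(x)d|\le\Bigl(\frac K2+\eta\Bigr)|d|+\frac K2\bigl(|x+d|-|x|\bigr)+KR.
\]
The middle term telescopes around a loop. Hence $H(\lambda\phi)\le\frac12\lambda^2(K/2+\eta)^2+|\lambda|KR$, and $\eta$ is arbitrary.
\end{proof}

We use the following blocks twice. Given $\delta>0$, divide $[0,T)$ into $B$ equal intervals such that $\|v_t-\phi_j\|\le\delta$ on the $j$th, where $\phi_j$ is the value of $v$ at its left endpoint. Block $j$ consists of the indices $k$ with $t_k$ in that interval, and its size is within one of $n/B$. By Lemma~\ref{lem:loops},
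\begin{equation}\label{eq:blocks}
 \Bigl|\frac nB\sum_{j=1}^BH(\lambda\phi_j)-\frac{\Phi(\lambda)}h\Bigr|\le C\delta n\lambda^2,
\end{equation}
where $C$ depends only on $f$.

\begin{lemma}[Pathwise upper bound]\label{lem:path}
For every $\eta>0$ and all sufficiently large $n$, every path and every $\lambda\in\R$ satisfy
\[
 \lambda G-\frac12\Bigl(S-\frac{y_n^2}{n}\Bigr)
 \le\frac{\Phi(\lambda)}h+\eta\,(S+n+n\lambda^2).
\]
\end{lemma}

\begin{proof}
Write $\Xi=S+n+n\lambda^2$. Fix $\delta>0$, the blocks above, and $R>0$ such that every $|\phi_j|\le\delta$ outside $[-R,R]$. The terms $o(\Xi)$ below are uniform in the path and in $\lambda$ as $n\to\infty$. The constant term of $G$ contributes $o(\Xi)$ to $\lambda G$. Replacing $v_{t_k}$ by $\phi_j$ in block $j$ changes $\lambda G$ by at most $\delta|\lambda|\sum_k|d_k|\le\delta\Xi$.

If the path visits $[-R,R]$ in block $j$, let $a\le b$ be the first and last indices of that block at which it does so. Call the steps $a,\dots,b-1$ \emph{inner}. All other steps are \emph{outer}. Adding a step from $y_b$ to $y_a$, of size at most $2R$, closes the inner steps of the block into a loop of length at most $n/B+1$. Since $H\ge0$,
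\[
 \sum_{k=a}^{b-1}\Bigl[\lambda\phi_j(y_k)d_k-\frac{d_k^2}2\Bigr]
 \le\Bigl(\frac nB+1\Bigr)H(\lambda\phi_j)+C_R(1+|\lambda|).
\]
By \eqref{eq:blocks}, the sum over all blocks is at most $\Phi(\lambda)/h+C\delta\Xi+o(\Xi)$.

At most $B$ outer steps start in $[-R,R]$. Their gains $\lambda\phi_j(y_k)d_k$ add up to at most $C|\lambda|\sqrt{BS}=o(\Xi)$. The gains of the remaining outer steps add up to at most $\delta\Xi$.

Let $S_{\rm out}$ be the sum of the squared outer steps. Every step from the last visit to $[-R,R]$ onward is outer, so $|y_n|\le R+\sqrt{nS_{\rm out}}$. Thus $y_n^2/n-S_{\rm out}\le o(\Xi)$. Adding these bounds and taking $\delta$ small proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hedge}}

Since $f(y)=o(|y|)$, Lemma~\ref{lem:lik}(d) gives a $p>1$ such that
\begin{equation}\label{eq:Lp}
 L(Y_T)\,e^{af(Y_T)^2}\in L^p(\Mprob)\qquad\text{for every }a>0.
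\end{equation}
In particular, $\cost_\eps(f(Y_T))<\infty$. By Lemma~\ref{lem:loops} and dominated convergence,
\[
 \Phi(\lambda)\le\frac{\lambda^2}8\int_0^T(\osc v_t)^2dt,\qquad
 \lim_{|\lambda|\to\infty}\frac{\Phi(\lambda)}{\lambda^2}=\frac1{4\eps_2}.
\]
Together with $\osc v_t\le2\|v_t\|$, this proves \eqref{eq:levels}. For monotone $f$ we have $\osc v_t=\|v_t\|$. The function $\Theta$ vanishes on $(0,\eps_1]$, is positive above $\eps_1$, and is finite below $\eps_2$. It is convex in $1/\eps$, and hence continuous on $(0,\eps_2)$.

\paragraph{An upper bound below $\eps_2$.}
Fix $\eps<\eps'<\eps''<\eps_2$, and define $\alpha>0$ by $1-6\alpha=\max\{\eps/\eps',\beta T\}$. Take any $\eta\in(0,\alpha]$ with $\eta T\le1/(4\eps')-1/(4\eps'')$. Use Lemma~\ref{lem:path}, the identity $n=T/h$, and the bound $\Phi(\lambda)\le\Theta(\eps'')+\lambda^2/(4\eps'')$. For large $n$ they give
\[
 \eps'G^2=\sup_\lambda\Bigl\{\frac{\lambda G}h-\frac{\lambda^2}{4\eps'h^2}\Bigr\}
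 \le\frac{S-y_n^2/n}{2h}+\frac{\Theta(\eps'')+\eta T}{h^2}+\frac{\eta S}h.
\]
Multiply by $\eps/\eps'$ and add $\Lambda(y_n)\le C+\beta T\,y_n^2/(2nh)$. Since $0\le y_n^2/n\le S$,
\[
 \eps G^2+\Lambda(y_n)-\frac S{2h}\le C+\frac{\Theta(\eps'')+\eta T}{h^2}-\frac{2\alpha S}h.
\]
Integrating with \eqref{eq:density}, we obtain for every $s\ge0$
\begin{equation}\label{eq:upper}
 \E_\Prob\bigl[e^{\eps G^2};\,S\ge sn\bigr]
 \le C(2\alpha)^{-n/2}\exp\Bigl(\frac{\Theta(\eps'')+\eta T-\alpha sT}{h^2}\Bigr).
\end{equation}

\paragraph{Part (i).}
Choose $\eps''<\eps_1$, so that $\Theta(\eps'')=0$. For each $s>0$, taking $\eta<\alpha s$ shows that the left side of \eqref{eq:upper} tends to zero.

The price $(t,y)\mapsto\E[f(\ty)]$ has bounded time derivative and bounded second space derivative. Taylor's formula therefore gives $|G-f(Y_T)|\le C(1+S)$. On $\{S<sn\}$ we have $(S-4T)_+^2\le sT(S/h-4n)_+$, so
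\[
 \eps G^2\le2\eps f(Y_T)^2+C+Cs\,(S/h-4n)_+,
\]
with $C$ independent of $s$ and $n$. Under $\Mprob$, the variable $S/h$ is chi-squared with $n$ degrees of freedom. Hence
\[
 \E_\Mprob\bigl[e^{(S/h-4n)_+/4}\bigr]\le1+2^{n/2}e^{-n}\le2.
\]
For small $s$, \eqref{eq:Lp} and H\"older's inequality show that the variables $L(Y_T)e^{\eps G^2}\mathbf 1_{\{S<sn\}}$ are uniformly integrable under $\Mprob$. They converge in probability to $L(Y_T)e^{\eps f(Y_T)^2}$, since $G\to f(Y_T)$ by the It\^o isometry and $S\to T$. This proves (i).

\paragraph{Part (ii).}
Take $s=0$ in \eqref{eq:upper}, and let $n\to\infty$, $\eta\downarrow0$, and $\eps''\downarrow\eps$ in that order. This gives $\limsup_nh^2\log\E_\Prob[e^{\eps G^2}]\le\Theta(\eps)$.

For the lower bound, fix $\lambda$ and $\delta>0$. For each block choose a loop whose value for $\lambda\phi_j$ is at least $H(\lambda\phi_j)-\delta$. Build a path that repeats this loop throughout block $j$, with $y_0=y_n=0$. The path is bounded independently of $n$, and junctions and incomplete loops involve a bounded number of steps. By \eqref{eq:blocks}, for large $n$,
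\[
 \lambda G-\frac S2\ge\frac{\Phi(\lambda)}h-C_\lambda\delta n.
\]
The functions $v_t$ are uniformly bounded and Lipschitz. After increasing $C_\lambda$ by one, the same bound holds on a cube around this path whose side does not depend on $n$. On this cube $\Lambda(y_n)$ is bounded, and
\[
 \eps G^2-\frac S{2h}\ge\frac{\lambda G}h-\frac{\lambda^2}{4\eps h^2}-\frac S{2h}
 \ge\frac1{h^2}\Bigl(\Phi(\lambda)-\frac{\lambda^2}{4\eps}-C_\lambda\delta T\Bigr).
\]
The volume of the cube and the prefactor in \eqref{eq:density} have logarithms $o(n^2)$. Letting $\delta\downarrow0$ and optimizing over $\lambda$ gives $\liminf_nh^2\log\E_\Prob[e^{\eps G^2}]\ge\Theta(\eps)$, which proves (ii).

\paragraph{Part (iii).}
For $1\le i\le\lfloor n/2\rfloor-1$, let $a_i$ maximize $|v_{t_{2i}}|$. Put $b_i=v_{t_{2i}}(a_i)$ and $\Sigma=\sum_ib_i^2$. As $n\to\infty$,
\[
 \eps h\Sigma\to\frac\eps2\int_0^T\|v_t\|^2dt=\frac{\eps}{\eps_2}>1.
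\]
Fix any $n$ with $\eps h\Sigma>1$. For $R>0$, consider the path with $y_{2i}=a_i$, $y_{2i+1}=Rb_i$, and all other coordinates zero. On the cube of radius $\delta\le1$ around it, uniformly as $R\to\infty$,
\[
 G\ge R(\Sigma-C_n\delta)-o(R),\qquad S=2R^2\Sigma+O(R).
\]
Here the return steps contribute $o(R)$ to $G$ because each $v_t$ vanishes at infinity. Choose $\delta$ so small that $\Sigma-C_n\delta>\sqrt{\Sigma/(\eps h)}$. Then $\eps G^2-S/(2h)\to\infty$ uniformly on cubes of fixed volume, on which $y_n$ stays bounded. By \eqref{eq:density}, $\E_\Prob[e^{\eps G^2}]=\infty$.\qed

\section{The benchmark and robust thresholds}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Take $g>0$, and put $y_*=-m/P$ and $s_t=(1+z)/P+T-t$. The function $Z$ is a multiple of $\exp(-(y-y_*)^2/(2s_T))$, so it is flat at infinity. The price of $G_0$ at $(t,y)$ is
\[
 Ds_t^{-1/2}\exp\Bigl(-\frac{(y-y_*)^2}{2s_t}\Bigr),\qquad D^2=g^2s_0\,e^{y_*^2/s_0}.
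\]
Its slope has the extreme values $\pm K_t$ at $y_*\mp\sqrt{s_t}$, where $K_t=De^{-1/2}/s_t$. Since $\int_0^Ts_t^{-2}dt=T/(s_0s_T)$, the formula for $\eps_2$ follows.

The loop through these two points gives $H(\lambda v_t)\ge2\lambda K_t\sqrt{s_t}-2s_t$. Integrating and choosing $\lambda=2\int s_t\,dt/\int K_t\sqrt{s_t}\,dt$, we obtain
\[
 \frac{\eps_1}{\eps_2}
 \le\frac{\int_0^Ts_t\,dt\int_0^TK_t^2\,dt}{4\bigl(\int_0^TK_t\sqrt{s_t}\,dt\bigr)^2}
 =\frac{\int_1^rs\,ds\int_1^rs^{-2}ds}{4\bigl(\int_1^rs^{-1/2}ds\bigr)^2}
 =\frac{(r+1)(1+\sqrt r)^2}{32r}.
\]
The last expression increases for $r\ge1$ and is below $0.274$ at $r=2$. The lower bound is \eqref{eq:levels}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
By scaling and oddness, it suffices to study $f_a=I_1(aZ)$ at ambiguity level one, where $a=\sqrt\eps\,|c|$. The budget $\E_\Mprob[f_a(Y_T)]=\sqrt\eps\,|g|$ makes $a$ an increasing continuous function of $\eps g^2$ with range $(0,\infty)$. Theorem~\ref{thm:hedge} applies by Lemma~\ref{lem:flat}. Write $\eps_1(a)$ and $\eps_2(a)$ for the critical levels.

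(a) Here $f_a(y)=q(\log a+m^2T/2-my)$ is monotone, and $\|v_t\|=|m|\,\psi(m^2(T-t))$. Therefore
\[
 \eps_1(a)=\eps_2(a)=2\Bigm/\int_0^{m^2T}\psi(s)^2\,ds
\]
for every $a$. By \eqref{eq:q}, $q'(x)\ge x^{-1/2}/C$ for $x\ge1$. Taking $x=2\sqrt s$ in the definition of $\psi$ and restricting to $|N|\le1$ gives $\psi(s)\ge s^{-1/4}/C$ for $s\ge1$. Hence $\int_0^\infty\psi^2=\infty$, and $s_*$ is finite. Since $0<\psi(s)^2<1/8$ for $s>0$, it is unique and exceeds $16$.

(b) After reflection, the support is unbounded above. For large $a$ there is a $y$ with $L(y)=a$, and we can take $y\to\infty$ as $a\to\infty$. At this point $v_t(y)=u^\star(t,y,\hat g_t(y))$. By Lemma~\ref{lem:peak}, $\|v_t\|\to\infty$ for each $t<T$, and Fatou's lemma gives $\eps_2(a)\to0$.

(c) For a Gaussian prior, $Z'$ is bounded. The bounds in the proof of Lemma~\ref{lem:flat} give $\|f_a'\|\le a\|Z'\|$ and $\|\partial_af_a'\|\le\|Z'\|$. Thus $\eps_1(a)\ge\eps_2(a)/4\to\infty$ as $a\downarrow0$, which gives regime~(i). Also $\eps_2(a)$ and each $\Phi(\lambda)$ are continuous in $a$. By (b), there is a smallest $a_*$ with $\eps_2(a_*)=1$.

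The function $f_{a_*}'$ is odd about $y_*=-m/P$ and negative to its right. Pairing the Gaussian kernel at symmetric points shows that each $v_t$ has the same two properties. By compactness of $[0,T]$, the norms $\|v_t\|$ are bounded away from zero and the maximizers of $v_t$ lie in a bounded set. Apply \eqref{eq:twopoint} at these maximizers. For one sufficiently large $\lambda$, the second point of each loop lies to the right of $y_*$, so $H(\lambda v_t)>\lambda^2\|v_t\|^2/8$ for all $t$. Hence $\Phi(\lambda)>\lambda^2/4$ at $a_*$. This strict inequality persists for $a$ slightly below $a_*$, where we then have $\eps_1(a)<1<\eps_2(a)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{au} A.~Au. Path-space robust Bayesian portfolio selection. arXiv:2606.24212, 2026.

\bibitem{bkl} D.~Bertsimas, L.~Kogan, and A.~W. Lo. When is time continuous? \emph{Journal of Financial Economics}, 55:173--204, 2000.

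\bibitem{cg} W.~Chou and R.~B. Griffiths. Ground states of one-dimensional systems using effective potentials. \emph{Physical Review B}, 34:6219--6234, 1986.

\bibitem{cd} A.~Cohen and Y.~Dolinsky. A scaling limit for utility indifference prices in the discretised Bachelier model. \emph{Finance and Stochastics}, 26:335--358, 2022.

\bibitem{dnp} C.~De~Franco, J.~Nicolle, and H.~Pham. Bayesian learning for the Markowitz portfolio selection problem. \emph{International Journal of Theoretical and Applied Finance}, 22(7), 2019.

\bibitem{dol} Y.~Dolinsky. Scaling limits for the discretization of the martingale representation theorem. arXiv:2606.11393, 2026.

\bibitem{dz} Y.~Dolinsky and X.~Zhang. Scaling limits for exponential hedging in the Brownian framework. \emph{SIAM Journal on Control and Optimization}, 64:748--762, 2026.

\bibitem{de} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

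\bibitem{gath} E.~Garibaldi and P.~Thieullen. Minimizing orbits in the discrete Aubry--Mather model. \emph{Nonlinearity}, 24:563--611, 2011.

\bibitem{geiss} S.~Geiss. Weighted BMO and discrete time hedging within the Black--Scholes model. \emph{Probability Theory and Related Fields}, 132:13--38, 2005.

\bibitem{gt} E.~Gobet and E.~Temam. Discrete time hedging errors for options with irregular payoffs. \emph{Finance and Stochastics}, 5:357--367, 2001.

\bibitem{hs} L.~P. Hansen and T.~J. Sargent. Robust control and model uncertainty. \emph{American Economic Review}, 91(2):60--66, 2001.

\bibitem{hjw} M.~Hutzenthaler, A.~Jentzen, and X.~Wang. Exponential integrability properties of numerical approximation processes for nonlinear stochastic differential equations. \emph{Mathematics of Computation}, 87:1353--1413, 2018. arXiv:1309.7657.

\bibitem{ks} D.~M. Kreps and W.~Schachermayer. Convergence of optimal expected utility for a sequence of discrete-time markets. \emph{Mathematical Finance}, 30:1205--1228, 2020. arXiv:1907.11424.

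\end{thebibliography}
\end{document}
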